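# The Information Cost of Test-Time Privacy under $\ell_\infty$ Attacks on Independent Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a model remember about the images on which it is meant to be uncertain? Test-time privacy asks for uniform outputs on $m$ protected images and confident outputs elsewhere. We study an adversary who moves each pixel by at most $\gamma\le 1/2$ so as to maximize the model's confidence. Suppose that images have $d$ independent standard Gaussian pixels, that $\ln^2 d\le m\le \mathrm{poly}(d)$, and that the weights may hold $c\ge1$ nats per protected image. We prove that the largest possible gap between test confidence and attacked confidence, over all algorithms and architectures, is
$$\Theta\Big(\min\Big\{1,\ \frac{c}{\gamma\sqrt{\ln m}}\Big\}\Big).$$
Without the attack, constant information per image gives a constant gap. We find the tight order for every pixel density proportional to $e^{-|t|^q/q}$ with $1<q<\infty$, and the order up to a factor $\ln\ln m$ for uniform pixels. The matching construction resists input perturbations, but not edits to the weights. Our main tool is a dimension-free Fourier concentration theorem with the optimal exponent for finite $q$.

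## 1 Introduction

Ashiq et al. (2025) introduced *test-time privacy* (TTP) for open-weight classifiers. A provider learns that certain images, the forget set, should not be used to make decisions about people. It releases a model that is nearly uniform on those images and still confident on others.

Concretely, suppose that a damaged scan of a patient has become public, and that the provider makes its diagnostic model uniform on this scan. An insurer who holds the weights can change every pixel imperceptibly and search for a confident diagnosis. Ashiq et al. test this attack using projected gradient descent (PGD). On their MNIST multilayer perceptron, it raises their *confidence distance* from $0.037$ to $0.632$ at radius $8/255$. Their theorems concern unperturbed inputs, so they do not say how well a better algorithm could do. We therefore ask:

<p align="center"><i>How far can robustness to this attack be improved, and what must the weights store to achieve it?</i></p>

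We measure storage by the mutual information between the weights and the forget set. This is a lower bound on the size of the model, and it measures what the release discloses about the protected images. For independent pixels and radius $\gamma\le1/2$, we provide:

- **A lower bound for every algorithm.** For Gaussian pixels and an adversary who finds the best perturbation, $c$ nats per image buy a confidence gap of at most $O\big((c+1)/(\gamma\sqrt{\ln(m/\ln d)})\big)$, whenever $m\ge e^2\ln d$ (Thm. 4.3).
- **A matching algorithm.** For pixel density proportional to $e^{-|t|^q/q}$, with $1<q<\infty$ and $\ln^2d\le m\le\beta\cdot\mathrm{poly}(d)$, full robustness at test uncertainty $\beta\le1/2$ costs $\Theta(\ln(1/\beta)+\gamma(\ln m)^{1-1/q})$ nats per image (Cor. 4.4). For uniform pixels, the second term lies between the orders $\gamma\ln m/\ln\ln m$ and $\gamma\ln m$.
- **A Fourier concentration theorem.** A Lipschitz function $u$ from Gaussian space to $[0,1]$ is approximated to squared error $\mathbb E\|\nabla u\|_1/K$ by $e^{O(K^2)}$ elements of one fixed orthonormal basis (Thm. 4.1). The exponent $2$ is optimal.

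## 2 Related Work

**Test-Time Privacy:** Ashiq et al. (2025) bound the uniformity and the retain loss of a Pareto objective, and evaluate input attacks empirically. Jin et al. (2026) use certified invariance of a prediction on a ball as a privacy notion. Radić et al. (2026) ask what a model must memorize to support later unlearning, where the target is a retrained model.

**Filters and Laws of Robustness:** The uncertain region of a TTP model is a membership filter, since it contains the forget set and has small measure $\beta$. Such filters need $\ln(1/\beta)$ nats per item (Carter et al., 1978). Filters that also accept nearby points were introduced by Kirsch and Mitzenmacher (2006). For Hamming radius $r$ and average false positive rate $\beta$, Goswami et al. (2017) prove a bound of $\Omega(r^2/d+\log(1/\beta))$ per item. Bubeck and Sellke (2021) use isoperimetry to show that robust interpolation needs large models, and Peter (2026) treats log-concave data.

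*Differences from Isoperimetric Bounds:* Isoperimetry charges each point separately, so its charge does not grow with $m$. In our setting, a single image can be protected with $O(\ln(1/\beta))$ nats. The growth that we prove is therefore a collective effect. Superlinear bounds are known for nearest-neighbor sketches of specially constructed point sets (Indyk and Wagner, 2018). Our points are independent, and the model may be uncertain on half of the space.

**Influences and Fourier Concentration:** The quantity $\mathbb E\|\nabla u\|_1$ is the functional form of the total geometric influence of Keller et al. (2012). Austin (2016) and Bouyrie (2017) prove continuous versions of the junta theorem of Friedgut (1998). These bound the number of relevant coordinates, whereas we must bound the number of relevant coefficients.

The closest result is due to Kelman et al. (2020): a Boolean function of total influence $I$ is concentrated on $e^{O(I\log I)}$ characters. The entropy–influence conjecture of Friedgut and Kalai (1996) predicts $e^{O(I)}$. Our uniform case is a continuous form of the theorem of Kelman et al., and we do not claim its rate as new. For finite $q$, we avoid the logarithmic loss.

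**Techniques We Borrow:** Expansion into binary digits comes from Bourgain et al. (1992). Random partitions come from Bourgain and Kalai (1997) and Kelman et al. (2020), and a similar halving recursion appears in work on the Bohnenblust–Hille inequality (Defant et al., 2010). Our uses of the log-Sobolev inequality follow Falik and Samorodnitsky (2007) and Kelman et al. (2021). We also use the energy increment argument of weak regularity (Trevisan et al., 2009). To our knowledge, the unbalanced recursion over digit scales, the covering theorem (Thm. 4.2) and the resulting lower bound are new.

## 3 Approaches and Algorithms

**Notation:** For $1<q<\infty$, let $\pi_q$ be the probability density proportional to $e^{-|t|^q/q}$, so that $\pi_2$ is standard Gaussian. Let $\pi_\infty$ be uniform on $[-1,1]$, and read $1/\infty$ as $0$. Write $F$ for the distribution function of $\pi_q$, $P=\pi_q^{\otimes d}$ for the image distribution, and $\mathcal X$ for its support. Lipschitz constants refer to the $\ell_\infty$ norm. Expectations and norms of functions on $\mathcal X$ are under $P$. Constants $C$ depend only on $q$ unless indicated, and may change between lines.

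**Assumption 3.1.** The forget set $\mathcal D_f=(x_1,\dots,x_m)$ consists of independent samples from $P$, with $1<q\le\infty$ and $d\ge2$. The attack radius satisfies $0<\gamma\le1/2$.

### 3.1 Robust Uniformity and Its Cost

A *TTP algorithm* outputs weights $W$, which may depend arbitrarily on $\mathcal D_f$, other data and randomness. The weights define a classifier $f_W$ from $\mathcal X$ to distributions on $k\ge2$ labels, jointly Borel in weights and input. We place no restriction on architecture or running time.

The confidence distance of Ashiq et al. is $\max_yf_W(x)_y-1/k$. We rescale it into an *uncertainty*, before and after the attack:
$$U_W(x)=\frac{1-\max_yf_W(x)_y}{1-1/k},\qquad U_W^-(x)=\inf_{x'\in\mathcal X,\ \|x'-x\|_\infty\le\gamma}U_W(x').$$
Uncertainty is $1$ at a uniform output and $0$ at a one-hot output. The infimum is universally measurable, so the following quantities are well defined.

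**Definition 3.2.** Let $x\sim P$ be independent of $W$. The *protection*, *test uncertainty* and *cost* of an algorithm are
$$a=\frac1m\sum_{i=1}^m\mathbb E\,U_W^-(x_i),\qquad b=\mathbb E\,U_W(x),\qquad c=\frac{I(W;\mathcal D_f)}{m}.$$

**Discussion:** Up to the factor $1-1/k$, the *gap* $a-b$ is the test confidence distance minus the attacked forget confidence distance. Lowering confidence to one common level everywhere gives gap zero. Weights that fit in $B$ bits have $c\le B\ln2/m$.

### 3.2 The Box Gate

Fix a classifier $f_0$ with one-hot outputs that does not depend on $\mathcal D_f$, such as the hard predictions of a model trained on the retain set.

> **Algorithm 1: Box Gate**
>
> **Require:** forget set $\mathcal D_f$; radius $\gamma$; target $\beta\in(0,1/2]$; integer $s\ge1$ with $m\le\beta d^s$.
>
> 1. If $q<\infty$, set $w=2s$ and choose $t$ with $(1-F(t))^w=\beta/(2m)$. Fix $w$ disjoint pools of $\lfloor d/w\rfloor$ pixels. For each protected image, select the first pixel in each pool with value at least $t+\gamma$. Its box is the set of inputs whose $w$ selected pixels are all at least $t$. If any selection fails, return the everywhere uniform model.
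> 2. If $q=\infty$, set $w=\lceil\ln(m/\beta)/\ln(2/(1+\gamma))\rceil$. For each protected image, record the signs $\sigma_1,\dots,\sigma_w$ of its first $w$ pixels. Its box is $\{z:\sigma_jz_j\ge-\gamma\text{ for all }j\le w\}$.
> 3. Let $W$ be the **unordered set** of boxes. Return the model that is uniform on their union and equals $f_0$ elsewhere.

**Proposition 3.3.** *Suppose Asm. 3.1 holds, $\beta\le1/2$, $m\le\beta d^s$ and $d\ge d_0(q,s)$. Then Alg. 1 has $a=1$ and $b\le\beta$, and*
$$c\le H(W)/m\le C_{q,s}\big(\ln(1/\beta)+\gamma(\ln m)^{1-1/q}\big).$$

*Proof Sketch:* Naming a box costs about $\ln(m/\beta)$, plus a surcharge for the margin $\gamma$. Discarding the order saves $\ln m$ per box. See Appx. A.2.

## 4 Theoretical Analysis

We now show that the surcharge is unavoidable. We first approximate functions by sparse polynomials. We then cover all Lipschitz functions by a family so small that the forget set looks typical to every member. Define
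$$E_q(K)=\begin{cases}K^{q/(q-1)},&q<\infty,\\ K\ln K,&q=\infty,\end{cases}\qquad\quad \Xi_q(L)=\begin{cases}L^{1-1/q},&q<\infty,\\ L/\ln L,&q=\infty.\end{cases}$$

If $z\sim P$, the binary digits of $F(z_1),\dots,F(z_d)$ are independent fair bits. Write them as signs. Their finite products, the *Walsh characters*, form an orthonormal basis of $L^2(P)$. Call a function *$M$-sparse* if it is a linear combination of at most $e^M$ characters with coefficients in $[-1,1]$, where each character uses at most $M$ digits, all at positions at most $M$.

**Theorem 4.1 (Fourier concentration).** *Let $1<q\le\infty$ and $K\ge2$. There is an integer $M$ with $K\le M\le CE_q(K)$ such that, in every dimension, each Lipschitz $u:\mathcal X\to[0,1]$ has an $M$-sparse approximation $\tilde u$ with*
$$\|u-\tilde u\|_2^2\le\frac{\mathbb E\|\nabla u\|_1}{K}.$$

*Proof Sketch:* We bound the entropy of the Fourier spectrum by splitting the digits recursively. Each split costs twice the total influence of the digits involved. A balanced recursion would charge every digit about $\ln K$ times. For finite $q$, our influence bounds grow geometrically with the digit scale, so we place the last scales nearest the root. The charges then form a geometric series. See Appx. A.3.

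Let $\mathcal F$ be the class of $(1/\gamma)$-Lipschitz functions $\mathcal X\to[0,1]$.

**Theorem 4.2 (Covering with exponential tails).** *Suppose Asm. 3.1 holds. For each integer $\lambda\ge1$, there is a family $\mathcal T\subset\mathcal F$ with*
$$\ln|\mathcal T|\le\exp\big(CE_q(2\lambda/\gamma)\big)\ln d$$
*such that every $h\in\mathcal F$ has some $h'\in\mathcal T$ with $\mathbb E\,e^{\lambda|h-h'|}\le e$.*

*Proof Sketch:* We group the members of $\mathcal F$ by their correlations with clipped sparse functions. The difference of two members of a group is nearly orthogonal to all such functions. By Thm. 4.1, its own level slices are close to such functions, which rules out heavy tails. See Appx. A.4.

**Discussion:** Approximation in $L^2$ to constant accuracy would not suffice. With $c$ nats per image, an algorithm can place the protected images in an exceptional set of measure $e^{-c}$. The exponential moment controls such sets.

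**Theorem 4.3 (Lower bound).** *Suppose Asm. 3.1 holds and $L=\ln(m/\ln d)\ge2$. Every TTP algorithm satisfies*
$$a-b\le\frac{C\,(c+1)}{\gamma\,\Xi_q(L)}.$$

*Proof Sketch:* Some $h\in\mathcal F$ lies between $U_W^-$ and $U_W$. Replacing it by a member of $\mathcal T$ changes the gap by at most $(c+2)/\lambda$. If $\ln|\mathcal T|\ll m$, no member of $\mathcal T$ separates the forget set from $P$. See Appx. A.5.

Combining the two sides gives the following, proved in Appx. A.6.

**Corollary 4.4 (Tight tradeoff).** *Suppose Asm. 3.1 holds with $q<\infty$. Let $\beta\le1/2$, $d\ge d_0(q,s)$ and $\ln^2d\le m\le\beta d^s$. Up to factors depending only on $q$ and $s$:*

1. *For each $c_0\ge1$, the largest gap at cost at most $c_0$ is $\min\{1,\ c_0/(\gamma(\ln m)^{1-1/q})\}$.*
2. *The least cost of $a=1$ and $b\le\beta$ is $\ln(1/\beta)+\gamma(\ln m)^{1-1/q}$.*

*For $q=\infty$, both expressions are achievable, and the converse bounds hold with $\ln m/\ln\ln m$ in place of $\ln m$.*

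The lower bound also covers some dependent pixels, such as a Gaussian field passed through a summable convolution filter and clipped to the pixel range.

**Corollary 4.5.** *Suppose instead that images have the law of $\Psi(z)$, where $z\sim P$ and $\Psi$ is $A$-Lipschitz from $\ell_\infty$ to $\ell_\infty$, with $A\ge1$. Then Thm. 4.3 holds with $\gamma/A$ in place of $\gamma$, where $d$ is the dimension of $z$.*

**Discussion:** Fix any positive radius and any bound on the cost, and let $m/\ln d\to\infty$. By Thm. 4.3, the attacked forget set is then predicted at least as confidently as test data, up to $o(1)$. This applies to Pareto finetuning, certified Newton steps and adversarial training alike. Also, for finite $q$, no smaller power of $K$ is possible in Thm. 4.1. The same proofs would otherwise give a lower bound contradicting Prop. 3.3.

## 5 Discussion

For independent pixels, uniformity can be made fully robust to $\ell_\infty$ perturbations, but the information stored per image must grow with the number of images. The rate is set by the tails of a single pixel, and lighter tails cost more. Robust protection therefore requires the released weights to disclose more about the protected images. Limitations are listed in Appx. B.

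# Appendix

## A Proofs

### A.1 Helpful Lemmas

Set $\tau=1-1/q$ if $q<\infty$, and $\tau=2$ if $q=\infty$. Let $p(t)=\min\{F(t),1-F(t)\}$. For finite $q$,
$$C^{-1}\pi_q(t)\le p(t)\big(\ln(1/p(t))\big)^{\tau}\le C\pi_q(t).\tag{1}$$
Indeed, both functions are even, continuous and positive. As $t\to\infty$, we have $p(t)\sim\pi_q(t)/t^{q-1}$ and $\ln(1/p(t))\sim t^q/q$.

**Lemma A.1.** *There is $A_q\ge1$ with the following property. Let $r\ge0$ be an integer and $z\sim P$. Obtain $z'$ by resampling a fixed set of digits of pixel $i$, all at positions at least $2^r$. Then every Lipschitz $u$ satisfies*
$$\mathbb E|u(z)-u(z')|\le A_q2^{-\tau r}\,\mathbb E|\partial_iu|.$$

*Proof.* Fix the other pixels and put $\ell=2^r$. The left side is at most $\int|\partial_iu(t)|\,\rho(t)\,dt$, where $\rho(t)$ is the probability that $t$ lies strictly between $z_i$ and $z_i'$. It suffices to show $\rho(t)\le A_q\ell^{-\tau}\pi_q(t)$.

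Both $z_i$ and $z_i'$ have law $\pi_q$, so $\rho(t)\le2p(t)$. They share their first $\ell-1$ digits. If $t$ lies between them, then $F(z_i)$ lies in the dyadic interval of length $2^{1-\ell}$ that contains $F(t)$. Hence
$$\rho(t)\le2\min\{p(t),2^{-\ell}\}.$$
For $q=\infty$, use $2^{-\ell}\le C\ell^{-2}$. For finite $q$, put $\ell_0=\log_2(1/p(t))\ge1$. We claim that $\ell^\tau\min\{p(t),2^{-\ell}\}\le2p(t)\ell_0^\tau$. This is immediate if $\ell\le\ell_0$. If $y=\ell-\ell_0>0$, it follows from $2^{-y}(\ell/\ell_0)^\tau\le2^{-y}(1+y)\le2$. Now apply (1). ∎

For a real function $g$ on a finite cube $\{\pm1\}^N$, define
$$\mathcal H(g)=\sum_S\hat g(S)^2\ln\frac{\|g\|_2^2}{\hat g(S)^2}.$$
This is $\|g\|_2^2$ times the Shannon entropy of a set $S$ drawn with probability proportional to $\hat g(S)^2$. We set $\mathcal H(0)=0$.

Write $\operatorname{Ent}(Y)=\mathbb EY\ln Y-\mathbb EY\ln\mathbb EY\ge0$. The log-Sobolev inequality on the cube (Gross, 1975) states that
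$$\operatorname{Ent}(g^2)\le2\sum_S|S|\,\hat g(S)^2.\tag{2}$$
For $G\subset[N]$, let $g_G$ be the restriction obtained by fixing the bits outside $G$ uniformly at random. Parseval's identity gives
$$\mathbb E\,\widehat{g_G}(T)^2=\sum_{S:\,S\cap G=T}\hat g(S)^2.\tag{3}$$

**Lemma A.2.** *Partition $[N]$ into groups $G$, labeled by a prefix-free binary code with lengths $\operatorname{len}(G)$. Then*
$$\mathcal H(g)\le\sum_G\mathbb E\,\mathcal H(g_G)+2\sum_S\hat g(S)^2\sum_G\operatorname{len}(G)\,|S\cap G|.$$

*Proof.* First take two groups $Y,Z$ with labels of length one. By homogeneity, assume $\|g\|_2=1$. Subadditivity of entropy gives $\mathcal H(g)\le H(S\cap Y)+H(S\cap Z)$.

Write $g(y,z)=\sum_{T\subset Y}\psi_T(z)\chi_T(y)$, where $\chi_T$ is the character of $T$. Then $\Pr(S\cap Y=T)=\mathbb E\psi_T^2$. Expanding the definitions and applying (2) to each $\psi_T$ gives
$$H(S\cap Y)-\mathbb E\,\mathcal H(g_Y)=\sum_T\operatorname{Ent}(\psi_T^2)-\operatorname{Ent}\Big(\sum_T\psi_T^2\Big)\le2\sum_S|S\cap Z|\,\hat g(S)^2.$$
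Adding the symmetric inequality proves the case of two groups.

In general, apply this case at each internal node of the code tree, to the random restriction $g_R$, where $R$ is the set of bits below that node. By (3), the expected charge at the node is $2\sum_S|S\cap R|\hat g(S)^2$. A bit of $G$ lies below $\operatorname{len}(G)$ internal nodes. ∎

**Lemma A.3.** *Suppose $|g|\le1$ and the bits are divided into blocks of size $\ell\ge1$. Let $n(S)$ count the blocks that meet $S$, and let $\Delta_ig$ be $g$ minus its average over block $i$. Then*
$$\mathcal H(g)\le4\ell\sum_Sn(S)^2\hat g(S)^2+\sum_i\|\Delta_ig\|_1.$$

*Proof.* Put $v_i=\|\Delta_ig\|_2^2$ and $\mu_i=\|\Delta_ig\|_1$, and ignore blocks with $v_i=0$. The random set $S$ meets block $i$ with probability $v_i/\|g\|_2^2$, and can do so in fewer than $2^\ell$ ways. A Bernoulli variable of mean $y$ has entropy at most $y\ln(e/y)$. Since $\|g\|_2\le1$, subadditivity gives
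$$\mathcal H(g)\le\sum_iv_i\big(\ln(1/v_i)+2\ell\big).$$

Apply Jensen's inequality to $\ln(1/|\Delta_ig|)$ under the density $(\Delta_ig)^2/v_i$. This gives $\mathbb E[(\Delta_ig)^2\ln(\Delta_ig)^2]\ge2v_i\ln(v_i/\mu_i)$. Using $2\ln y\le y$,
$$v_i\ln(1/v_i)\le\operatorname{Ent}((\Delta_ig)^2)+2v_i\ln(\mu_i/v_i)\le\operatorname{Ent}((\Delta_ig)^2)+\mu_i.$$
By (2) and $|S|\le\ell n(S)$, the entropy terms sum to at most $2\ell\sum_Sn(S)^2\hat g(S)^2$. Finally, $\sum_iv_i=\sum_Sn(S)\hat g(S)^2$ and $n(S)\le n(S)^2$. ∎

### A.2 Proof of Proposition 3.3

Each box contains the radius-$\gamma$ ball around its image, so $a=1$. Also $I(W;\mathcal D_f)\le H(W)$.

**Uniform pixels.** We have $w\le1+4\ln(m/\beta)\le d$ for large $d$. Each box has measure $((1+\gamma)/2)^w\le\beta/m$, so $b\le\beta$. Since $m\le2^w$, there are at most $(e2^w/m)^m$ sets of at most $m$ sign patterns. Therefore
$$H(W)/m\le1+w\ln\frac{2}{1+\gamma}+w\ln(1+\gamma)-\ln m\le1+\ln(2/\beta)+\gamma w,$$
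which has the claimed order.

**Finite $q$.** Put $p_0=1-F(t)$ and $p_1=1-F(t+\gamma)$. The function $\Lambda=1-\ln(1-F)$ satisfies $\Lambda'\le C\Lambda^\tau\le C\Lambda$. This follows from (1) on the positive half-line, and from boundedness of $\Lambda'$ on the negative half-line. Thus $\Lambda$ grows by at most a constant factor on $[t,t+\gamma]$, and
$$\ln(p_0/p_1)\le C\gamma\big(1+\ln(1/p_0)\big)^\tau.\tag{4}$$

We have $p_0\ge1/(2\sqrt d)$ and $\tau<1$, so $p_1\ge d^{-2/3}$ for large $d$. The probability that some selection fails is at most $mw\exp(-p_1\lfloor d/w\rfloor)$. Since $m\le\beta d^s$, this is at most $\beta/2$ for $d\ge d_0(q,s)$. Hence $b\le mp_0^w+\beta/2=\beta$.

To bound the entropy, extend each pool by infinitely many independent dummy pixels. Each image then yields a tuple $Y\in\mathbb N^w$ of independent geometric variables with parameter $p_1$, so $H(Y)\le w\ln(e/p_1)$. The release, including the failure case, is a function of the set of these $m$ tuples.

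A tuple $y$ belongs to this set with probability at most $m\Pr(Y=y)\le mp_1^w\le1$. The bound $v\ln(e/v)$ on Bernoulli entropy is increasing on $[0,1]$. Summing it over the membership indicators gives
$$H(W)/m\le1+H(Y)-\ln m\le1+w+\ln(2/\beta)+w\ln(p_0/p_1).$$
Now use (4), $\ln(1/p_0)\le\ln(2m/\beta)$ and $\beta\le1/2$. ∎

### A.3 Proof of Theorem 4.1

Put $V=\mathbb E\|\nabla u\|_1$ and $\delta=V/(12K)$. Let $r_0\ge1$ be the least integer with $2^{\tau r_0}\ge12A_qK$. For $0\le r\le r_0$, write $j=j(r)=r_0-r$ and
$$B_r=A_q2^{-\tau r}V\le2^{\tau j}\delta\le4^j\delta.$$
*Block $(i,r)$* consists of the $2^r$ digits of pixel $i$ at positions $2^r,\dots,2^{r+1}-1$. We call $r$ its scale. Let $\Delta_{i,r}$ subtract the average over this block, and let $n_r(S)$ count the blocks of scale $r$ that meet $S$.

**Step 1: Truncate and smooth.** Let $u_0$ be the conditional expectation of $u$ given the blocks of scales below $r_0$. Apply the Efron–Stein inequality to the $d$ remaining digit sequences. Since $u$ takes values in $[0,1]$, Lemma A.1 gives
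$$\|u-u_0\|_2^2\le B_{r_0}\le\delta.$$

The function $u_0$ lives on a finite cube. Define $g$ on this cube by
$$\hat g(S)=\hat u_0(S)\exp\Big(-\sum_{r<r_0}8^{-j}n_r(S)\Big).$$
Thus $g$ averages $u_0$ after each block of scale $r$ is independently resampled with probability $1-\exp(-8^{-j})$. In particular, $0\le g\le1$.

These averaging operators contract $L^1$ and commute with $\Delta_{i,r}$. By Lemma A.1, for $\psi\in\{u_0,g\}$ and $r<r_0$,
$$\sum_Sn_r(S)\hat\psi(S)^2=\sum_i\|\Delta_{i,r}\psi\|_2^2\le\sum_i\|\Delta_{i,r}\psi\|_1\le B_r.\tag{5}$$
Using $(1-e^{-y})^2\le y$ and $ye^{-2y}\le1$ for $y\ge0$, we obtain
$$\|u_0-g\|_2^2\le\sum_{r<r_0}8^{-j}B_r\le\delta,\qquad\sum_Sn_r(S)^2\hat g(S)^2\le8^jB_r.\tag{6}$$

**Step 2: Bound the spectral entropy.** Assign the blocks of scale $r$ independently and uniformly to $8^j$ groups. If $n_G(S)$ counts the blocks of group $G$ that meet $S$, then
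$$\mathbb E\sum_{G\text{ of scale }r}n_G(S)^2\le n_r(S)+8^{-j}n_r(S)^2.$$
By (5) and (6), we can fix an assignment at each scale such that
$$\sum_{G\text{ of scale }r}\ \sum_Sn_G(S)^2\hat g(S)^2\le2B_r.$$
Lemma A.3 with $\ell=2^r$, together with (3) and (5), now gives
$$\sum_{G\text{ of scale }r}\mathbb E\,\mathcal H(g_G)\le8\cdot2^rB_r+B_r.$$

Label a group of scale $r$ by $j-1$ ones, then a zero, then $3j$ bits that identify it within its scale. This code is prefix-free, and the label has length $4j$. A set $S$ contains at most $2^rn_r(S)$ digits of scale $r$. So Lemma A.2 and (5) yield
$$\mathcal H(g)\le\sum_{r<r_0}(8\cdot2^r+1+8j\,2^r)B_r\le M\delta,\qquad M=\Big\lceil17\cdot2^{r_0}\sum_{j=1}^{r_0}j\,2^{(\tau-1)j}\Big\rceil.$$
For finite $q$, we have $\tau<1$, so the sum is bounded and $M\le C2^{r_0}\le CK^{1/\tau}$. For $q=\infty$, we have $M\le Cr_04^{r_0}\le CK\ln K$. The terms $j=1$ and $j=r_0$ show that $M\ge2^{r_0}$ and $M\ge K$.

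**Step 3: Keep the large coefficients.** Since $\mathcal H(g)\le M\delta$, the coefficients with $\hat g(S)^2<e^{-M}\|g\|_2^2$ have total squared mass at most $\delta$. By (5),
$$\sum_S|S|\hat g(S)^2\le\sum_{r<r_0}2^rB_r\le M\delta,$$
so those with $|S|>M$ also have squared mass at most $\delta$. Delete both kinds to obtain $\tilde u$. At most $e^M$ nonzero coefficients remain, so $\tilde u$ is $M$-sparse. Finally,
$$\|u-\tilde u\|_2^2\le(2+\sqrt2)^2\delta\le12\delta=V/K.\qquad∎$$

### A.4 Proof of Theorem 4.2

Set $\eta=1/300$, $\zeta=e^{-\lambda}/(20\lambda)$ and $K=4\lambda/(\gamma\eta^2)$. Take $M$ from Thm. 4.1, so that $\lambda\le M\le CE_q(2\lambda/\gamma)$. Write $[y]=\min\{1,\max\{0,y\}\}$.

**Step 1: A net with relative error.** Let $\mathcal N$ consist of the functions $[\psi-\eta]$, where $\psi$ is $M$-sparse with coefficients in $\zeta e^{-M}\mathbb Z$. There are at most $(dM+1)^M$ admissible characters and $3e^M/\zeta$ coefficient values. Hence $\ln|\mathcal N|\le e^{CM}\ln d$.

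We claim that every $(4\lambda/\gamma)$-Lipschitz $u:\mathcal X\to[0,1]$ has some $\bar u\in\mathcal N$ with
$$\|u-\bar u\|_1\le P(u>0)/100+\zeta.\tag{7}$$
Put $\alpha=P(u>0)$. Almost everywhere, $\|\nabla u\|_1\le4\lambda/\gamma$, and the gradient vanishes where $u=0$. Thm. 4.1 therefore gives $\tilde u$ with $\|u-\tilde u\|_2^2\le\eta^2\alpha$.

On $\{u>0\}$, we have $|u-[\tilde u-\eta]|\le|u-\tilde u|+\eta$. By Cauchy–Schwarz, this integrates to at most $2\eta\alpha$. On $\{u=0\}$, we have $[\tilde u-\eta]\le\tilde u^2/\eta$, which integrates to at most $\eta\alpha$. Rounding the coefficients toward zero changes $\tilde u$ by at most $\zeta$ pointwise. This proves (7).

**Step 2: Choose representatives.** Put $\xi=\zeta/(2\lambda)$. Given $h\in\mathcal F$, start from $g=0$. While some $v\in\mathcal N$ has $|\mathbb E(h-g)v|>\xi$, add $\pm\xi v$ to $g$, using the sign of that correlation. Each step lowers $\|h-g\|_2^2$ by at least $\xi^2$, so the process stops within $\xi^{-2}$ steps.

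Fix one such run for every $h$. There are at most $(2|\mathcal N|+1)^{\xi^{-2}}$ possible final functions $g$. For each one that occurs, put into $\mathcal T$ one member of $\mathcal F$ that produces it. Since $\lambda\le M$, we get $\ln|\mathcal T|\le e^{CM}\ln d$, as required.

Let $h'\in\mathcal T$ have the same final function as $h$, and put $\phi=\lambda(h-h')$. Then
$$|\phi|\le\lambda,\qquad\phi\text{ is }(2\lambda/\gamma)\text{-Lipschitz},\qquad|\mathbb E\,\phi v|\le\zeta\ \text{ for all }v\in\mathcal N.\tag{8}$$

**Step 3: Bound the exponential moment.** Suppose that $\mathbb Ee^{|\phi|}>e$. Multiplying $\phi$ by a number in $(0,1)$ preserves (8), so we may assume $\mathbb Ee^{|\phi|}=e$. Jensen's inequality then gives
$$\mathbb E|\phi|\le1,\qquad Y:=\mathbb E\,|\phi|e^{|\phi|}\ge e.$$

For $0\le j<\lambda$, define the slices $u_j=(e^{[\phi-j]}-1)/(e-1)$ and the weights $\omega_j=(e-1)e^j$. By telescoping,
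$$\sum_j\omega_ju_j=e^{\phi_+}-1.$$
Each $u_j$ takes values in $[0,1]$, is $(4\lambda/\gamma)$-Lipschitz, and is positive exactly where $\phi>j$. Choose $\bar u_j$ by (7), and set $T_j=2j+4$. Since $|u_j-\bar u_j|\le1$,
$$|\phi|\,|u_j-\bar u_j|\le T_j|u_j-\bar u_j|+e^{|\phi|-T_j}.$$
Together with (7) and (8), this gives
$$\mathbb E\,\phi u_j\le\frac{T_j}{100}P(\phi>j)+e^{1-T_j}+(1+T_j)\zeta.\tag{9}$$

Multiply (9) by $\omega_j$ and sum over $j$. The three terms are controlled by
$$\sum_j\omega_jT_j\mathbf 1_{\{\phi>j\}}\le e(2\phi+4)e^\phi\,\mathbf 1_{\{\phi>0\}},\qquad\sum_j\omega_je^{1-T_j}\le e^{-2},$$
$$\sum_j\omega_j(1+T_j)\zeta\le e^\lambda\cdot5\lambda\cdot\zeta=\tfrac14.$$
Do the same for $-\phi$ and add. The left sides sum to $\mathbb E|\phi|(e^{|\phi|}-1)\ge Y-1$. Hence
$$Y-1\le\frac e{100}(2Y+4e)+2e^{-2}+\frac12\le0.06\,Y+1.1.$$
This forces $Y<2.3$, contradicting $Y\ge e$. ∎

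### A.5 Proof of Theorem 4.3

Assume $c<\infty$. Let $J$ be uniform on $[m]$ and independent of everything else. Let $\nu_W$ be the conditional law of $x_J$ given $W$. Since the $x_i$ are independent,
$$\mathbb E\,\mathrm{KL}(\nu_W\|P)=I(W;x_J)\le\frac1m\sum_iI(W;x_i)\le c.\tag{10}$$

Fix a value of $W$ and define
$$h(x)=\sup_{y\in\mathcal X}\big(U_W^-(y)-\|x-y\|_\infty/\gamma\big).$$
This function is $(1/\gamma)$-Lipschitz, and taking $y=x$ shows $h\ge U_W^-$. A term with $\|x-y\|_\infty\le\gamma$ is at most $U_W(x)$, and every other term is negative. Thus $U_W^-\le h\le U_W$ and $h\in\mathcal F$.

Take $h'\in\mathcal T$ from Thm. 4.2. The Donsker–Varadhan inequality $\int\phi\,d\nu\le\mathrm{KL}(\nu\|P)+\ln\int e^\phi dP$ and Jensen's inequality give
$$\int(h-h')\,d\nu_W\le\frac{\mathrm{KL}(\nu_W\|P)+1}{\lambda},\qquad\int(h'-h)\,dP\le\frac1\lambda.$$
Consequently,
$$\int U_W^-\,d\nu_W-\int U_W\,dP\le\frac{\mathrm{KL}(\nu_W\|P)+2}{\lambda}+\max_{g\in\mathcal T}\int g\,d(\nu_W-P).$$

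The measure $\nu_W$ is the conditional expectation of the empirical measure of $\mathcal D_f$. By Jensen's inequality, the expectation of the last term is at most
$$\mathbb E\max_{g\in\mathcal T}\Big(\frac1m\sum_ig(x_i)-\int g\,dP\Big)\le\sqrt{\frac{\ln|\mathcal T|}{2m}}.$$
Here we used Hoeffding's maximal inequality for the fixed family $\mathcal T$. With (10), we conclude that
$$a-b\le\frac{c+2}\lambda+\sqrt{\frac{\ln|\mathcal T|}{2m}}.\tag{11}$$

It remains to choose $\lambda$. Let $C_1$ be the constant of Thm. 4.2. Take $\kappa\in(0,1/2]$, depending only on $q$, so that $2\le K\le\kappa\,\Xi_q(L)$ implies $C_1E_q(K)\le L/2$. Put $\lambda=\lfloor\kappa\gamma\,\Xi_q(L)/2\rfloor$.

If $\lambda=0$, then $\gamma\,\Xi_q(L)<2/\kappa$, and the theorem follows from $a-b\le1$. Otherwise, $\lambda\ge\kappa\gamma\,\Xi_q(L)/4$ and $\ln|\mathcal T|\le e^{L/2}\ln d=me^{-L/2}$. The last term of (11) is then at most $e^{-L/4}\le C/\Xi_q(L)$, which proves the theorem. ∎

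### A.6 Proofs of Corollaries 4.4 and 4.5

**Corollary 4.4.** Since $m\ge\ln^2d$ and $d$ is large, we have $2\le\frac12\ln m\le L\le\ln m$. So $\Xi_q(L)$ and $\Xi_q(\ln m)$ agree up to constants.

For part 1, the converse is Thm. 4.3 together with $a-b\le1$. For achievability, Alg. 1 with target $1/2$ has gap at least $1/2$ and cost at most $c_1=C_{q,s}(1+\gamma(\ln m)^{1-1/q})$. Run it with probability $\min\{1,c_0/c_1\}$, using an independent coin, and otherwise release $f_0$. The cost is at most $c_0$, and the gap is at least $\frac12\min\{1,c_0/c_1\}$. This has the claimed order because $c_0\ge1$.

For part 2, achievability is Prop. 3.3. Conversely, suppose $a=1$ and $b\le\beta$. A coin with bias $U_W(x_J)$ always lands heads. If $x_J$ is replaced by an independent sample, it lands heads with probability $b$. Data processing and (10) give $c\ge\ln(1/\beta)\ge\ln2$, which is the classical filter bound. In particular, $c+1\le3c$. Since $a-b\ge1/2$, Thm. 4.3 gives $c\ge\gamma\,\Xi_q(L)/C$. Averaging the two lower bounds completes the proof. The same argument covers $q=\infty$. ∎

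**Corollary 4.5.** Write $x_i=\Psi(z_i)$, with the latent samples conditionally independent of $W$ given $\mathcal D_f$. Then $I(W;z_1,\dots,z_m)=I(W;\mathcal D_f)$. The classifier $f_W\circ\Psi$ has test uncertainty $b$, and its protection at radius $\gamma/A$ is at least $a$. Apply Thm. 4.3 to it. ∎

## B Limitations and Future Directions

**The adversary.** Our lower bound concerns the best perturbation in the ball. We do not show that PGD finds it. Alg. 1 withstands every such perturbation, but its gate can be deleted from the released model, so it is not a defense against an adversary who edits weights.

**The scale.** We determine orders of growth and have not optimized constants. A network with millions of parameters and a forget set of size $100$ is far from the limit, so our bound does not explain the particular failures measured by Ashiq et al. (2025).

**Remaining gaps.** For uniform pixels, a factor $\ln\ln m$ separates our bounds. It comes from the same logarithm that separates Kelman et al. (2020) from the entropy–influence conjecture. We also do not prove matching bounds when $m<\ln^2d$ or when $m$ is superpolynomial in $d$.
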